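\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rt}{\mathrm{root}}

\begin{document}
\title{Linear Upper Levels Are Already Hard:\\ Tight Oracle Complexity of Bilevel Optimization with Exact Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AdaPAG method of Huang (2023) forms and factorizes the lower-level Hessian at every iteration. Yet its guarantee for reaching $\|\nabla F(x)\|^2\le\epsilon$ is $O(\epsilon^{-1})$ iterations, as for gradient descent. We show that this rate cannot be improved even when the upper-level objective is \emph{linear}, and the lower-level objective is a strongly convex function of $y$ with Lipschitz Hessian plus a bilinear term. Let $\kappa\ge6$ be the ratio of the joint smoothness constant of the lower level to its strong convexity constant, and fix the other constants. For small $\epsilon$, every randomized algorithm needs $\Omega(\kappa^3\epsilon^{-1})$ queries, even if it receives exact lower-level solutions and derivatives of all orders. The hard instances have dimension only $O(\log^2(\kappa/\epsilon))$. A variant of AdaPAG that uses the Hessian as its lower-level adaptive matrix matches the bound, also for Polyak--{\L}ojasiewicz lower levels with a unique nondegenerate minimizer. More generally, if the lower level has Lipschitz derivatives up to order $m\ge2$, a linear upper level forces $\Omega(\epsilon^{-m/(2m-2)})$ queries. This is the single-level complexity for one derivative fewer.
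\end{abstract}

\section{Introduction}
In bilevel optimization one problem is constrained by the solution of another, as happens in hyperparameter tuning and meta-learning. We study the noise-free problem
\begin{align}
&\min_{x\in\R^d}\ F(x)+h(x),\qquad F(x)=f(x,y^*(x)), &\mbox{(Upper-Level)}\label{eq:P}\\
&\mbox{s.t. } y^*(x)=\arg\min_{y\in\R^p}\ g(x,y), &\mbox{(Lower-Level)}\nonumber
\end{align}
where $h$ is convex, $\nabla g$ is $L_g$-Lipschitz, and $g(x,\cdot)$ is $\mu$-strongly convex (SC) or satisfies the Polyak--{\L}ojasiewicz (PL) condition with constant $\mu$. We write $\kappa=L_g/\mu$. As in \cite{huang}, accuracy is measured by a \emph{squared} norm: when $h=0$, a point is $\epsilon$-stationary if $\|\nabla F(x)\|^2\le\epsilon$. All rates quoted below are converted to this convention.

\begin{table}[t]
\centering
\caption{Number of exact oracle calls for finding an $\epsilon$-stationary point when $g$ has a Lipschitz Hessian. All constants except $\mu$ are fixed, $\kappa$ is large and $\epsilon$ is small. The power $\kappa^6$ is read from the step-size conditions of \cite[Theorem 1]{huang}. \textbf{PL} includes a unique nondegenerate minimizer. \textbf{HVP} stands for Hessian-vector product. The lower bounds of \cite{cjz} are for deterministic algorithms.}
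\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c|c}
\hline
\textbf{Bound}&\textbf{Reference}&$f$&$g(x,\cdot)$&\textbf{Oracle}&\textbf{Complexity}\\ \hline\hline
Upper&AdaPAG \cite{huang}&Lipschitz gradient&PL&Hessian matrices&$O(\kappa^6\epsilon^{-1})$\\
Upper&\cite{cjz}&Lipschitz gradient&SC&gradients or HVPs&$\tilde O(\kappa^{7/2}\epsilon^{-1})$\\
Upper&Theorem \ref{th:upper}&Lipschitz gradient&PL&Hessian matrices&$O(\kappa^3\epsilon^{-1})$\\ \hline\hline
Lower&\cite{carmon}&Lipschitz gradient&not used&all derivatives&$\Omega(\epsilon^{-1})$\\
Lower&\cite{carmon}&Lipschitz Hessian&not used&all derivatives&$\Omega(\epsilon^{-3/4})$\\
Lower&\cite{cjz}&Lipschitz gradient&SC&gradients or HVPs&$\Omega(\kappa^{5/2}\epsilon^{-1})$\\
Lower&\cite{cjz}&Lipschitz Hessian&SC&gradients or HVPs&$\Omega(\kappa^{9/4}\epsilon^{-7/8})$\\
Lower&Theorem \ref{th:main}&\textbf{linear}&SC&all derivatives and $y^*(x)$&$\Omega(\kappa^3\epsilon^{-1})$\\ \hline
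\end{tabular}}
\end{table}

Hypergradient methods solve Problem \eqref{eq:P} at the rate $\epsilon^{-1}$ when the lower level is strongly convex \cite{gw,jyl}. Huang \cite{huang} obtained this rate for PL lower levels with AdaPAG, an adaptive mirror descent method. AdaPAG assumes that $\nabla^2_{yy}g$ is Lipschitz and computes a singular value decomposition of this matrix at each step. In single-level optimization, the same assumption and the same work buy the faster rate $\epsilon^{-3/4}$ \cite{np}. They also do so in nonconvex--strongly-concave minimax optimization \cite{llc}, which is the case $f=-g$. For general bilevel problems, the rate $\epsilon^{-3/4}$ has been reached under stronger smoothness assumptions, which make $\nabla^2F$ Lipschitz \cite{ylcl,blhz}.

The known lower bounds for exact oracles do not say whether the stronger assumptions on $g$ are needed. The bound of Carmon et al.\ \cite{carmon} applies by ignoring the lower level. Ji \cite{ji} and Chen, Ji and Zhang \cite{cjz} added factors of $\kappa$, using a quadratic $g$. In all these instances the factor $\epsilon^{-1}$ comes from an upper-level objective whose Hessian varies rapidly, and the exponent drops once $\nabla^2f$ is Lipschitz (Table \ref{tab:1}). Larger lower bounds are known for noisy first-order oracles \cite{gwy,py}, but they count noisy samples.

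Kwon, Kwon and Lyu \cite{kkl} did use the linear objective $f(x,y)=y$. They placed a hard function of $x$ in the lower level, for a stochastic oracle that is reliable only near $y^*(x)$. The direct form of this device, $g=\frac\mu2(y-F(x))^2$, inherits the third derivative of $F$. By \cite{np}, that derivative must be at least of order $\epsilon^{-1/2}$ if $F$ requires $\epsilon^{-1}$ queries. So $\nabla^2g$ is not uniformly Lipschitz. The blocks $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ can still be Lipschitz, but then $F$ has curvature only $O(\kappa)$, whereas the general bound is $O(\kappa^3)$. This leaves the following question.

\begin{center}
\begin{tcolorbox}
\textbf{If the upper-level objective is as simple as possible and the whole lower-level Hessian is Lipschitz, can a method that computes this Hessian beat the rate of AdaPAG?}
\end{tcolorbox}
\end{center}

We show that the dependence on $\epsilon$ cannot be improved, and we determine how far the dependence on $\kappa$ can be. Our contributions are as follows.
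\begin{itemize}
\item[1)] For $\kappa\ge6$ and small $\epsilon$, we prove a lower bound of $\Omega(\kappa^3\epsilon^{-1})$ with linear $f$ (Theorem \ref{th:main}). It holds for randomized algorithms that see derivatives of all orders and exact lower-level solutions. The lower-level problem is a single mirror step for a nearly Euclidean mirror function, and the dimension is $O(\log^2(\kappa/\epsilon))$.
\item[2)] If $g$ has Lipschitz derivatives up to order $m\ge2$, the same construction gives $\Omega(\epsilon^{-m/(2m-2)})$ (Theorem \ref{th:high}). Thus the derivative lost in the implicit function theorem is also lost in the complexity.
\item[3)] Under the assumptions of \cite{huang} with a unique lower-level minimizer, a variant of AdaPAG needs $O(\kappa^3\epsilon^{-1})$ queries after a warm-up of $O(\kappa\log(\kappa/\epsilon))$ steps (Theorem \ref{th:upper}). For $h=0$, an exact lower-level start and small $\epsilon$, the two bounds agree up to a universal constant in all parameters (Corollary \ref{cor}).
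\end{itemize}

\subsection*{Notations}
$\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix or multilinear map. $\nabla^q$ is the $q$-th derivative in all variables, and $\partial_e^q$ is the $q$-th derivative along a vector $e$. Lipschitz constants refer to the joint variable $(x,y)$. The notation $\tilde O$ hides logarithms.

\section{Preliminaries}
This section fixes the problem class and the oracles.

\subsection{Assumptions and Oracles}
We use the setting of \cite[Theorem 1]{huang}, with one constant $L_2$ for both Hessian blocks.

\begin{assumption}\label{a1}
The function $g$ is $C^2$. For each $x$, $g(x,\cdot)$ has a unique minimizer $y^*(x)$, we have $\nabla^2_{yy}g(x,y^*(x))\succeq\mu I$, and $\|\nabla_yg(x,y)\|^2\ge2\mu\big(g(x,y)-g(x,y^*(x))\big)$ for all $y$.
\end{assumption}
\begin{assumption}\label{a2}
$\nabla f$ is $L_f$-Lipschitz, $\nabla g$ is $L_g$-Lipschitz, and $\|\nabla_yf(x,y^*(x))\|\le C_{fy}$ for all $x$.
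\end{assumption}
\begin{assumption}\label{a3}
$\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $L_2$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a4}
The function $h$ is proper, closed and convex. With $\Phi=F+h$, the initial point satisfies $\Phi(x_1)-\inf\Phi\le\Delta$ and $g(x_1,y_1)-g(x_1,y^*(x_1))\le\Delta_g$.
\end{assumption}

The constants $L_f$ and $\Delta_g$ may be zero, and the others are positive. For $A\succ0$ and $\gamma>0$, the gradient mapping is $\mathcal G_{A,\gamma}(x)=(x-x^+)/\gamma$, where
\[
x^+=\arg\min_{x'}\Big\{\langle\nabla F(x),x'\rangle+\tfrac1{2\gamma}(x'-x)^TA(x'-x)+h(x')\Big\}.
\]
For $h=0$ it equals $A^{-1}\nabla F(x)$, which can be made small just by enlarging $A$. We therefore state lower bounds for $\nabla F$ itself.

\begin{definition}
At a query $(x,y)$, the \emph{standard oracle} returns $\nabla f$, $\nabla_yg$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$. The \emph{strong oracle} returns $y^*(x)$, together with the values and all existing derivatives of $f$ and $g$ at both $(x,y)$ and $(x,y^*(x))$.
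\end{definition}

AdaPAG uses the standard oracle. An \emph{algorithm} proceeds in rounds. Its queries in a round are arbitrary measurable functions of a random seed and of the answers from earlier rounds. In lower bounds, its output is counted as a query in one last round.

\subsection{Useful Lemmas}
Where $\nabla^2_{yy}g$ is invertible, let $\breve\nabla f=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf$. Put
\begin{equation}\label{eq:LF}
L_F=8\kappa^2\Big(L_f+\frac{C_{fy}L_2}{\mu}\Big).
\end{equation}
The following estimates are standard \cite{gw,huang}. The appendix checks our constants.

\begin{lemma}\label{lem:reg}
Under Assumptions \ref{a1}--\ref{a3}, $y^*$ is $\kappa$-Lipschitz, $\nabla F(x)=\breve\nabla f(x,y^*(x))$, and $\nabla F$ is $L_F$-Lipschitz. If $\|y-y^*(x)\|\le\mu/(2L_2)$, then $\nabla^2_{yy}g(x,y)\succeq\frac\mu2I$ and
\[
\|\breve\nabla f(x,y)-\nabla F(x)\|\le\frac{L_F}{2\kappa}\|y-y^*(x)\|.
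\]
\end{lemma}

\section{Hard Instances and a Matching Algorithm}
We first build a hard function $\bar F$, then realize it as one coordinate of a lower-level solution, and finally describe the algorithm.

The difficulty is that $g$ must have one more bounded derivative than $F$. Our solution is to write the hard part of $\bar F$ as a sum of layers, where the layer that varies on length scale $r$ has height $O(r^m)$ \emph{everywhere}. The case of a Lipschitz Hessian is $m=2$. The chain of \cite{carmon} has a different shape, since its whole decrease comes from terms at the finest scale. We replace it by a binary counter, in which each carry transfers the decrease accumulated so far to a coarser layer.

Several ingredients are borrowed. Revealing hidden random directions one at a time, and the soft projection $\pi$ below, come from \cite{carmon}. Doubling the length of a path by recursion is familiar from Klee and Minty \cite{km}. Cutting off each layer at its own scale follows Whitney's extension method \cite{whitney}. Amplifying the hypergradient by a bilinear coupling is as in \cite{ji,cjz}.

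\subsection{A Multiscale Counter}\label{sec:counter}
Fix integers $m\ge2$, $J\ge0$, $n\ge2$ and a slope $\delta\in(0,1]$. For $0\le j\le J$ define
\begin{equation}\label{eq:scales}
a_j=2^j\delta^{m/(m-1)},\qquad r_j=\max\{a_j^{1/m},a_j^2\},\qquad D_j=2D_{j-1}+320\,\delta r_j,\quad D_{-1}=0 .
\end{equation}
Layer $j$ will have height $O(a_j)$ and length scale $r_j$. \emph{We require throughout that $\delta a_J\le1$.}

Take a complete binary tree with its leaves at level $0$ and its root at level $J$. The left and right children of a node $b$ are $b0$ and $b1$. Let $d=2(J+1)n$, and split $\xi\in\R^d$ into blocks $\xi_{j,0},\xi_{j,1}\in\R^n$ for $0\le j\le J$. A node $b$ at level $j$ \emph{reads} the block $\xi_{j,\iota}$, where $\iota=1$ if $b$ is a right child and $\iota=0$ otherwise. It has its own vector $u_b\in\R^n$ with $\|u_b\|\le1$, and its state is
\[
t_b(\xi)=\big\langle u_b,\pi(\xi_{j,\iota}/r_j)\big\rangle\in[-5,5],\qquad \pi(v)=\frac{v}{\sqrt{1+\|v\|^2/25}} .
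\]

Fix a nondecreasing $C^\infty$ function $\alpha$ with $\alpha=0$ on $(-\infty,1]$ and $\alpha=1$ on $[2,\infty)$, and let $\beta(t)=\alpha(t-1)$. For a leaf $b$, put $R_b=P_b=16\delta r_0(t_b+5)$. For a node $b$ at level $j\ge1$, put
\begin{align}
P_b&=16\delta r_j\big[\alpha(t_{b0})(t_{b0}+5)+\alpha(t_{b1})(t_b+5)\big],\label{eq:push}\\
R_b&=\big(1-\beta(t_{b0})\big)R_{b0}+\beta(t_{b0})\big(D_{j-1}+R_{b1}\big)+P_b .\label{eq:rec}
\end{align}
One can view $R_b$ as a reward, and a large $t_b$ as a signal that the subtree of $b$ is finished. When the left subtree is finished, its reward is replaced by the constant $D_{j-1}$ and the right subtree is switched on. The term $P_b$ drives these transitions. It only has to supply slope $\delta$, so its cost is summable over the levels, and no logarithm is lost.

Define weights by $\lambda_{\rt}=1$, $\lambda_{b0}=\lambda_b(1-\beta(t_{b0}))$ and $\lambda_{b1}=\lambda_b\beta(t_{b0})$. They are nonnegative and sum to one on each level. Let $\varphi_b=P_b$ for a leaf, and $\varphi_b=P_b+D_{j-1}\beta(t_{b0})$ at level $j\ge1$. Unrolling \eqref{eq:rec} gives the layers:
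\begin{equation}\label{eq:layers}
R:=R_{\rt}=\sum_{j=0}^JS_j,\qquad S_j=\sum_{b\text{ at level }j}\lambda_b\varphi_b .
\end{equation}
Finally, we add a confining term:
\begin{equation}\label{eq:Fbar}
\bar F(\xi)=Q(\xi,0)-R(\xi),\qquad
Q(\xi,\sigma)=\sum_{j,\iota}\delta\Big(1+\frac1{r_j}\Big)\sqrt{(1+r_j)^2+\|\xi_{j,\iota}\|^2+\sigma^2}.
\end{equation}

\subsection{The Bilevel Instance}
Fix a $C^\infty$ function $\zeta$ with $\zeta(s)=s$ for $|s|\le1$ and $\zeta(s)=0$ for $|s|\ge2$. For $\sigma,z\in\R$ define
\begin{align}
W(\xi,\sigma)&=\sigma\big(Q(\xi,\sigma)-\bar F(0)\big)-\sum_{j=0}^Jr_j\,\zeta(\sigma/r_j)\,S_j(\xi),\label{eq:W}\\
\psi(\xi,z)&=\tfrac12\|\xi\|^2+\max_{\sigma\in\R}\Big\{\sigma z-\tfrac12\sigma^2-\nu W(\xi,\sigma)\Big\},\label{eq:psi}
\end{align}
where $\nu>0$ is a small constant chosen in Lemma \ref{lem:smooth}. Note that
\begin{equation}\label{eq:trace}
W(\xi,0)=0,\qquad \partial_\sigma W(\xi,0)=\bar F(\xi)-\bar F(0).
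\end{equation}
Given a length $\ell>0$, write $y=(y',z)\in\R^d\times\R$ and set
\begin{equation}\label{eq:inst}
f(x,y)=C_{fy}\,z,\qquad g(x,y)=2\mu\ell^2\,\psi(y/\ell)-\frac{L_g}{2}\langle x,y'\rangle,\qquad h=0,\qquad (x_1,y_1)=(0,0).
\end{equation}

\subsection{AdaPAG with Newton Tracking}
Algorithm \ref{alg} keeps the upper-level mirror step of AdaPAG, with arbitrary adaptive matrices $A_t$, but shortens it to a fixed length $\tau$. Its lower-level adaptive matrix is the Hessian that AdaPAG already factorizes. The lower-level update is then the Newton corrector of classical path following \cite{ag}. After a warm-up, $y_t$ stays so close to $y^*(x_t)$ that no clipping is needed.

\begin{algorithm}[ht]
\caption{AdaPAG with Newton Tracking}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1,y_1$, $\epsilon>0$, $\rho>0$, $\gamma\ge\rho/(3L_F)$; set $\tau=\rho\sqrt\epsilon/(6L_F)$;
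\STATE Repeat $y_1\leftarrow y_1-\nabla_yg(x_1,y_1)/L_g$ for $T_0=\big\lceil\kappa\ln\big(1+\Delta_g/(2\mu\kappa^2\tau^2)\big)\big\rceil$ steps;
\FOR{$t=1,2,\ldots$}
\STATE $v_t=\nabla_yg(x_t,y_t)$, $B_t=\nabla^2_{yy}g(x_t,y_t)$, $w_t=\breve\nabla f(x_t,y_t)$; choose any $A_t\succeq\rho I$;
\STATE $\tilde x_t=\arg\min_x\{\langle w_t,x\rangle+\frac1{2\gamma}(x-x_t)^TA_t(x-x_t)+h(x)\}$;
\STATE \textbf{if} $\|\tilde x_t-x_t\|\le\gamma\sqrt\epsilon/2$ \textbf{then return} $x_t$;
\STATE $x_{t+1}=x_t+\tau(\tilde x_t-x_t)/\|\tilde x_t-x_t\|$ and $y_{t+1}=y_t-B_t^{-1}v_t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
We state the lower bounds first and then the matching upper bound. All proofs are in the appendix.

\subsection{Lower Bounds for a Linear Upper Level}
The construction has three properties. First, $\bar F$ is steep until the root is finished.

\begin{lemma}\label{lem:steep}
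We have $\bar F(0)-\inf\bar F\le1920\,a_J$. If all $u_b$ are unit vectors and $t_{\rt}(\xi)\le2$, then $\|\nabla\bar F(\xi)\|\ge\delta/4$.
\end{lemma}

Second, the smoothness of $\psi$ does not depend on $\delta$, $J$, $n$ or the vectors $u_b$.

\begin{lemma}\label{lem:smooth}
There is $\nu>0$, depending only on $m$, such that $\psi$ is $C^\infty$ and, at every point,
\[
\nu\|\nabla^qW\|\le\tfrac12\quad(2\le q\le m+1),\qquad\|\nabla^2\psi-I\|\le\tfrac12,\qquad\|\nabla^q\psi\|\le\tfrac12\quad(3\le q\le m+1).
\]
Moreover $\min_z\psi(\xi,z)=\frac12\|\xi\|^2$, and the minimum is attained at $z=\nu(\bar F(\xi)-\bar F(0))$.
\end{lemma}

Third, the vectors $u_b$ are revealed one at a time. List the $N=2^{J+1}-1$ nodes as $b_1,\ldots,b_N$ in post-order: left subtree, right subtree, then the node itself. Thus $b_N$ is the root. Let $\psi^{(i)}$ and $\bar F^{(i)}$ be the functions obtained by replacing $u_{b_l}$ by $0$ for all $l>i$.

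\begin{lemma}\label{lem:hide}
On the open set $Z_i=\{\xi:\ t_{b_l}(\xi)<1\text{ for all }l\ge i\}$ we have $\bar F=\bar F^{(i)}$. On $Z_i\times\R$ we have $\psi=\psi^{(i)}$.
\end{lemma}

\begin{theorem}\label{th:main}
There is a universal constant $c>0$ with the following property. Let $\mu,L_2,C_{fy},\Delta>0$ and $\kappa=L_g/\mu\ge6$. Let $\eta\in(0,1)$, and let $M,T\ge1$ be integers. Suppose that
\[
0<\sqrt\epsilon\le c\min\Big\{\kappa C_{fy},\frac{C_{fy}^2L_g}{L_2\Delta}\Big\},\qquad T\le c\,\frac{C_{fy}L_2\,\kappa^2}{\mu}\cdot\frac{\Delta}{\epsilon}.
\]
Then there is a distribution over instances \eqref{eq:inst}, with $d=O\big(\log(2T)\log(2MT/\eta)\big)$ and $p=d+1$, such that:
\begin{itemize}
\item[(i)] Every instance satisfies Assumptions \ref{a1}--\ref{a4} with $L_f=0$ and $\Delta_g=0$. Moreover $\mu I\preceq\nabla^2_{yy}g\preceq3\mu I$ everywhere, and the full Hessian $\nabla^2g$ is $L_2$-Lipschitz.
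\item[(ii)] For every algorithm that makes at most $M$ queries to the strong oracle per round, with probability at least $1-\eta$, every query $(x,y)$ of the first $T$ rounds has $\|\nabla F(x)\|^2>\epsilon$.
\end{itemize}
\end{theorem}

\begin{remark}
With $L_g,L_2,C_{fy},\Delta$ fixed, the bound is $\Omega(\kappa^3\epsilon^{-1})$, for all $\epsilon$ below a threshold independent of $\kappa$. The strong oracle supplies gradients and HVPs, and our instances lie in the smooth nonconvex--strongly-convex class of \cite{cjz}. For that class, Theorem \ref{th:main} therefore also raises their exponent $5/2$ to $3$. Their exponent remains tight for quadratic lower levels.
\end{remark}

\begin{remark}
For fixed $\eta$ the dimension is $O(\log^2T)$, even with polynomially many parallel queries per round. The chains of \cite{carmon,cjz} use at least one dimension per query. So the bound holds in dimensions where factorizing a Hessian is cheap. The strong oracle determines all derivatives of $F$, so the single-level bound $\Omega(\epsilon^{-1})$ holds in dimension $O(\log^2(1/\epsilon))$ too. In contrast, on a compact domain of fixed dimension, that rate can be improved \cite{vavasis,bm}.
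\end{remark}

Theorem \ref{th:main} is the case $m=2$ of the next result.

\begin{theorem}\label{th:high}
For each integer $m\ge2$ there is $c_m>0$ with the following property. Let $\mu,L_m,C_{fy},\Delta>0$, $\kappa\ge6$ and $\ell=(\mu/L_m)^{1/(m-1)}$. Let $\eta\in(0,1)$, and let $M,T\ge1$ be integers. Suppose that
\begin{equation}\label{eq:cond}
0<\sqrt\epsilon\le c_m\,\kappa C_{fy}\min\Big\{1,\frac{C_{fy}\ell}{\Delta}\Big\},\qquad T\le c_m\frac{\Delta}{C_{fy}\ell}\Big(\frac{\kappa C_{fy}}{\sqrt\epsilon}\Big)^{m/(m-1)} .
\end{equation}
Then the conclusions of Theorem \ref{th:main} hold with $L_2=\mu/\ell$. In addition, $\nabla^qg$ is $\mu\ell^{1-q}$-Lipschitz for $2\le q\le m$. These constants are at most $\max\{\mu,L_m\}$, and the last equals $L_m$.
\end{theorem}

\begin{remark}
The exponent of $\epsilon$ is sharp for the strong oracle. For a function that is bounded below and has a Lipschitz $k$-th derivative, the method of \cite{birgin} finds an $\epsilon$-stationary point with $O(\epsilon^{-(k+1)/(2k)})$ evaluations of the function and its first $k$ derivatives. Suppose $g$ is strongly convex in $y$ and has Lipschitz derivatives of orders $1,\ldots,m$. For linear $f$, the implicit function theorem lets us take $k=m-1$, which matches Theorem \ref{th:high}. For the minimax case $f=-g$, the identity $\nabla F(x)=-\nabla_xg(x,y^*(x))$ lets us take $k=m$. Hence a linear upper level is strictly harder than minimax optimization for every $m\ge2$.
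\end{remark}

\subsection{Convergence Analysis of Algorithm \ref{alg}}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{a1}--\ref{a4} hold and let $\rho\sqrt\epsilon\le\kappa C_{fy}$. Then Algorithm \ref{alg} returns a point $x_t$ with $\|\mathcal G_{A_t,\gamma}(x_t)\|^2\le\epsilon$ after at most
\[
T_0+1+\frac{24L_F\Delta}{\rho^2\epsilon}
\]
queries to the standard oracle.
\end{theorem}

\begin{corollary}\label{cor}
There is a universal $c>0$ with the following property. Consider the problems, in all dimensions, that satisfy Assumptions \ref{a1}--\ref{a4} with $h=0$, $\Delta_g=0$ and $\kappa\ge6$. Suppose that
\[
0<\sqrt\epsilon\le c\min\Big\{\sqrt{L_F\Delta},\ \kappa C_{fy},\ \frac{(\kappa C_{fy})^3}{L_F\Delta}\Big\}.
\]
Then the worst-case number of queries needed to find an $\epsilon$-stationary point with probability $2/3$ is $\Theta(L_F\Delta/\epsilon)$, for both oracles. If $L_f\le C_{fy}L_2/\mu$, restricting the class to linear $f$ changes this number by at most a universal factor.
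\end{corollary}

\section{Conclusions}
For noise-free bilevel problems with exact Hessians, the guarantee of AdaPAG can be improved from order $\kappa^6\epsilon^{-1}$ to order $\kappa^3\epsilon^{-1}$, and for small $\epsilon$ no further. A linear upper level and a strongly convex lower level in polylogarithmic dimension already force this cost. A faster rate in $\epsilon$ therefore cannot come from assuming more smoothness of $f$ alone. We have not addressed the sample complexity of the stochastic method of \cite{huang}. We also do not claim that the power of $\kappa$ is sharp for HVP oracles, or in Theorem \ref{th:high} when $m\ge3$.

{\small
\begin{thebibliography}{99}
\bibitem{ag} E. L. Allgower and K. Georg. \emph{Numerical Continuation Methods: An Introduction}. Springer, 1990.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
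\bibitem{blhz} J. Bi, J. Li, M. Hong and S. Zhang. On second-order methods for bilevel optimization. arXiv:2606.20534, 2026.
\bibitem{birgin} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'inez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Mathematical Programming}, 163, 2017.
\bibitem{bm} S. Bubeck and D. Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{cjz} L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
\bibitem{gw} S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{gwy} Z. Gu, Q. Wu and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
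\bibitem{huang} F. Huang. Adaptive mirror descent bilevel optimization. arXiv preprint, November 2023.
\bibitem{ji} K. Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656, 2025.
\bibitem{jyl} K. Ji, J. Yang and Y. Liang. Bilevel optimization: convergence analysis and enhanced design. \emph{ICML}, 2021.
\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{km} V. Klee and G. J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, Academic Press, 1972.
\bibitem{kkl} J. Kwon, D. Kwon and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
\bibitem{llc} L. Luo, Y. Li and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. \emph{NeurIPS}, 2022.
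\bibitem{np} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108, 2006.
\bibitem{py} L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
\bibitem{vavasis} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 3, 1993.
\bibitem{whitney} H. Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Transactions of the AMS}, 36, 1934.
\bibitem{ylcl} S. Yang, C. Liu, L. Chen and J. C. S. Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.
\end{thebibliography}}

\appendix
\section{Appendix}
The proofs use two known facts.

\begin{lemma}[{\cite[Lemma 2.2]{ball}}]\label{lem:cap}
If $u$ is uniform on the unit sphere of $\R^n$, $v$ is a fixed unit vector and $0\le s<1$, then $\Pr(\langle u,v\rangle\ge s)\le\exp(-ns^2/2)$.
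\end{lemma}

\begin{lemma}[\cite{karimi}]\label{lem:pl}
Let $\phi$ have an $L$-Lipschitz gradient, satisfy the PL condition with constant $\mu$, and have a unique minimizer $y^*$. Then $\phi(y)-\phi(y^*)\ge\frac\mu2\|y-y^*\|^2$, and a gradient step of size $1/L$ multiplies $\phi(y)-\phi(y^*)$ by at most $1-\mu/L$.
\end{lemma}

\subsection{Analysis of the Hard Instances}
Here $C$ denotes constants that depend only on $m$ and on the fixed functions $\alpha,\zeta$. From \eqref{eq:scales},
\begin{equation}\label{eq:r}
2^{1/m}\le r_{j+1}/r_j\le4,\qquad a_j\le\min\{r_j,r_j^2,r_j^m\}.
\end{equation}
Since $\delta=a_0^{1-1/m}$ and $\delta a_J\le1$,
\begin{equation}\label{eq:sum}
\sum_{j=0}^J\frac{\delta r_j}{a_j}\le\sum_{j=0}^J\big(2^{-j(1-1/m)}+\delta a_j\big)\le\frac1{1-2^{-1/2}}+2\le6 .
\end{equation}
Consequently
\begin{equation}\label{eq:D}
\delta r_j\le6a_j,\qquad D_j=320\,a_j\sum_{i\le j}\frac{\delta r_i}{a_i}\le1920\,a_j,\qquad\sum_j\delta\Big(1+\frac1{r_j}\Big)\le2\sum_j\frac{\delta r_j}{a_j}\le12 .
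\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:steep}]
In Steps 1 and 2, we regard the states $t_b\in[-5,5]$ as independent variables.

\emph{Step 1: range and monotonicity.} At level $j$ we have $0\le P_b\le320\delta r_j$. By induction, \eqref{eq:rec} gives $0\le R_b\le D_j$. Since $Q(\xi,0)\ge Q(0,0)$, it follows that $\bar F(0)-\inf\bar F\le D_J\le1920a_J$.

When \eqref{eq:rec} is differentiated, the only term that involves a derivative of the displayed factors $\beta(t_{b0})$ is $\beta'(t_{b0})(D_{j-1}+R_{b1}-R_{b0})$. This term is nonnegative. Dropping it at every node gives, for each node $c$,
\begin{equation}\label{eq:mono}
\frac{\partial R}{\partial t_c}\ge\sum_b\lambda_b\frac{\partial P_b}{\partial t_c},
\end{equation}
and every summand on the right is nonnegative.

\emph{Step 2: finding a node that is being pushed.} We walk down from the root, keeping the invariant that the current node $b$ has $\lambda_b=1$ and $t_b\le2$. If $b$ is a leaf, stop with $c=b$. Otherwise:
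\begin{itemize}
\item if $t_{b0}\le2$, move to $b0$;
\item if $2<t_{b0}<3$, stop with $c=b0$;
\item if $t_{b0}\ge3$ and $t_{b1}\le2$, move to $b1$;
\item if $t_{b0}\ge3$ and $t_{b1}>2$, stop with $c=b$.
\end{itemize}
Both moves keep the invariant, because $\beta=0$ on $(-\infty,2]$ and $\beta=1$ on $[3,\infty)$. Let $j$ be the level of $c$. In each stopping case, $t_c<3$ and $\partial P_b/\partial t_c\ge16\delta r_j$. By \eqref{eq:mono},
\[
K:=\frac{1}{\delta r_j}\frac{\partial R}{\partial t_c}\ge16 .
\]

Suppose that $c'\ne c$ reads the same block as $c$. Then $c$ and $c'$ have different parents on the same level. The parent of $c$ has weight one, so the parent $b'$ of $c'$ has weight zero. In \eqref{eq:layers}, the variable $t_{c'}$ occurs only in terms indexed by $b'$ or by its descendants. Each such term has the factor $\lambda_{b'}$, which does not involve $t_{c'}$. Hence $\partial R/\partial t_{c'}=0$.

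\emph{Step 3: the gradient in one block.} Let $\xi_{j,\iota}=r_jv$ be the block read by $c$. By Step 2, the gradient of $\bar F$ in this block is $\delta\Gamma$, where
\[
\Gamma=\frac{v}{\sqrt{1+r_j^2\|v\|^2/(1+r_j)^2}}-K\,\nabla\pi(v)u_c .
\]
The first vector points along $v$, and its length $s$ satisfies $\|v\|/\sqrt{1+\|v\|^2}\le s\le\|v\|$. Put $\omega=\sqrt{1+\|v\|^2/25}$. The symmetric matrix $\nabla\pi(v)$ has eigenvalue $\omega^{-3}$ along $v$ and $\omega^{-1}$ on $v^\perp$.

If $\|v\|\le5$, then $\|\Gamma\|\ge16\cdot2^{-3/2}-5>1/4$.

Now let $\|v\|>5$. Then $s>3/4$, $\omega^2>2$ and $\|\pi(v)\|>5/\sqrt2$. Suppose that $\|\Gamma\|<1/4$, and let $\vartheta\in[0,180^\circ]$ be the angle between $u_c$ and $v$. The components of $\Gamma$ along $v$ and orthogonal to $v$ give
\[
K\omega^{-3}\cos\vartheta>\tfrac12,\qquad K\omega^{-1}\sin\vartheta<\tfrac14 .
\]
Thus $\cos\vartheta>0$ and $\tan\vartheta<1/(2\omega^2)<1/4$. It follows that
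\[
t_c=\|\pi(v)\|\cos\vartheta>\frac5{\sqrt2}\cdot\frac4{\sqrt{17}}>3,
\]
which contradicts Step 2. So $\|\Gamma\|\ge1/4$ in both cases.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
By polarization, a symmetric $q$-linear form is bounded by its values on the diagonal, up to a factor depending only on $q$. So it suffices to bound directional derivatives.

We also use that the $q$-th derivative of the Euclidean norm at $v\ne0$ is at most $C\|v\|^{1-q}$ in every dimension, for $q\le m+2$. This follows from homogeneity, after restricting to the plane spanned by $v$ and the direction. In particular, the derivatives of $\pi(v)=5\nabla_v\|(5,v)\|$ up to order $m+1$ are bounded by $C$.

\emph{Step 1: derivatives of one layer.} Fix $e\in\R^d$ with $\|e\|\le1$. Let $e_l$ be its component in the two blocks of level $l$, and put
\[
\theta_j=\sum_{l=\max\{j-1,0\}}^J\frac{r_j}{r_l}\|e_l\| .
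\]
By \eqref{eq:r}, $r_j/r_l\le4\cdot2^{-(l-j+1)/m}$ in this sum. Young's convolution inequality gives
\begin{equation}\label{eq:young}
\sum_j\theta_j^2\le C\sum_l\|e_l\|^2\le C .
\end{equation}
We claim that
\begin{equation}\label{eq:layer}
|\partial_e^iS_j|\le Ca_j(\theta_j/r_j)^i\qquad(0\le i\le m+1).
\end{equation}
For $i=0$ this follows from \eqref{eq:D}, because $S_j$ is a convex combination of the $\varphi_b$ at level $j$. The function $S_j$ involves only blocks of level at least $j-1$, so we may assume $\theta_j>0$.

For a node $b$ at level $l$ and $1\le i\le m+1$, the quantities $\partial_e^it_b$, $\partial_e^i\alpha(t_b)$ and $\partial_e^i\beta(t_b)$ are at most $C(\|e_l\|/r_l)^i$ in absolute value. Define $S_{j,b}=\varphi_b$ for $b$ at level $j$, and
\[
S_{j,b}=(1-\beta(t_{b0}))S_{j,b0}+\beta(t_{b0})S_{j,b1}
\]
at higher levels. Then $S_{j,\rt}=S_j$. For $l\ge j$, let $E_l$ be the supremum of $(r_j/\theta_j)^i|\partial_e^iS_{j,b}(\xi)|$ over all $\xi$, all $b$ at level $l$, and $0\le i\le m+1$. By \eqref{eq:D}, $E_j\le Ca_j$.

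Apply the Leibniz rule at level $l+1$. The terms in which $\beta(t_{b0})$ is not differentiated form a convex combination and contribute at most $E_l$. Each other term contains a positive power of $\chi_l:=r_j\|e_l\|/(r_l\theta_j)\le1$. Hence
\[
E_{l+1}\le(1+C\chi_l)E_l .
\]
Since $\sum_{l\ge j}\chi_l\le1$, we get $E_J\le\exp(C)E_j$. This proves \eqref{eq:layer}.

\emph{Step 2: derivatives of $W$.} Let $2\le q\le m+1$. The $q$-th derivative of $\sigma\|(1+r_j,\xi_{j,\iota},\sigma)\|$ is at most $C\|(1+r_j,\xi_{j,\iota},\sigma)\|^{2-q}\le C$. By the last bound in \eqref{eq:D}, $\|\nabla^q(\sigma Q)\|\le C$. The term $\sigma\bar F(0)$ is linear and contributes nothing.

For $k+i=q$, the bound \eqref{eq:layer} gives
\begin{equation}\label{eq:terms}
\Big|\partial_\sigma^k\partial_e^i\sum_jr_j\zeta(\sigma/r_j)S_j\Big|\le C\sum_ja_jr_j^{1-q}\,\big|\zeta^{(k)}(\sigma/r_j)\big|\,\theta_j^i .
\end{equation}
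By \eqref{eq:young}, each $\theta_j$ is at most $C$. If $q\le m$, then $a_jr_j^{1-q}\le a_j^{1/m}$ when $a_j\le1$, and $a_jr_j^{1-q}\le a_j^{-1}$ when $a_j>1$. So \eqref{eq:terms} is bounded by two geometric series, each with sum at most $C$.

If $q=m+1$, then $a_jr_j^{1-q}\le1$ by \eqref{eq:r}, and there are three cases.
\begin{itemize}
\item $k=0$. Only levels with $r_j>|\sigma|/2$ contribute, and $|\zeta(\sigma/r_j)|\le C|\sigma|/r_j$. These terms decrease geometrically, so their sum is at most $C$.
\item $k=1$. Here $i=m\ge2$, and $\sum_j\theta_j^m\le C$ by \eqref{eq:young}.
\item $k\ge2$. Only levels with $|\sigma|/2\le r_j\le|\sigma|$ contribute, and there are at most $m+1$ of them.
\end{itemize}
Thus $\|\nabla^qW\|\le C_W$ for $2\le q\le m+1$, where $C_W$ depends only on $m$.

\emph{Step 3: the Legendre transform.} Take $\nu\le1/(2C_W)$. The expression maximized in \eqref{eq:psi} is then strongly concave in $\sigma$, and its maximizer solves $z=\sigma+\nu\partial_\sigma W(\xi,\sigma)$. Define
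\[
\Theta(\xi,\sigma)=(\xi,\ \sigma+\nu\partial_\sigma W),\qquad\Xi(\xi,\sigma)=(\xi-\nu\nabla_\xi W,\ \sigma).
\]
The last coordinate of $\Theta$ has $\sigma$-derivative in $[\frac12,\frac32]$, so $\Theta$ is a $C^\infty$ diffeomorphism of $\R^{d+1}$. By the envelope theorem, $\nabla\psi=\Xi\circ\Theta^{-1}$.

The Jacobians of $\Theta$ and $\Xi$ are within $\nu C_W$ of $I$, and their derivatives of orders $2,\ldots,m$ are at most $\nu C_W$. Hence $\|(\nabla\Theta)^{-1}\|\le2$, and $\nabla^2\psi=\big(\nabla\Xi\,(\nabla\Theta)^{-1}\big)\circ\Theta^{-1}$ is within $4\nu C_W$ of $I$.

Differentiate this formula up to $m-1$ more times. The result is a sum of at most $C$ terms, each a composition of factors $(\nabla\Theta)^{-1}$ and derivatives of $\Theta$ and $\Xi$. In each term, at least one derivative has order between $2$ and $m$. Operator norms are submultiplicative, so $\|\nabla^q\psi\|\le C\nu$ for $3\le q\le m+1$. Decreasing $\nu$ gives the stated bounds.

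Finally, the choice $\sigma=0$ and \eqref{eq:trace} show that the maximum in \eqref{eq:psi} is nonnegative. It is zero when $\sigma=0$ is the maximizer, that is, when $z=\nu\partial_\sigma W(\xi,0)=\nu(\bar F(\xi)-\bar F(0))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Fix $\xi\in Z_i$. The truncation replaces $t_{b_l}$ by $0$ for all $l>i$. Both before and after the replacement, $\alpha(t_{b_l})=\beta(t_{b_l})=0$ for all $l\ge i$. So no value of $\alpha$ or $\beta$ changes, and no weight changes.

Let $c=b_l$ with $l>i$. The remaining occurrences of $t_c$ in \eqref{eq:layers} are factors $t_c+5$, of three kinds.
\begin{itemize}
\item If $c$ is a left child, the term of its parent contains $\alpha(t_c)(t_c+5)$, and $\alpha(t_c)=0$.
\item If $c$ is not a leaf, $P_c$ contains $\alpha(t_{c1})(t_c+5)$. Here $c1=b_{l-1}$ and $l-1\ge i$, so $\alpha(t_{c1})=0$.
\item If $c$ is a leaf, $P_c$ is multiplied by $\lambda_c$. Since $l>1$, the node $c$ is the leftmost leaf in the right subtree of some node $b$, and $b0=b_{l-1}$. So $\lambda_c$ contains the factor $\beta(t_{b0})=0$.
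\end{itemize}
Hence every $S_j(\xi)$ is unchanged. Neither $Q$ nor $\bar F(0)$ depends on the vectors $u_b$, because all states vanish at $\xi=0$. So $\bar F(\xi)$, $W(\xi,\cdot)$ and $\psi(\xi,\cdot)$ are unchanged.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:high}]
For $m=2$ we have $\ell=\mu/L_2$, and \eqref{eq:cond} becomes the hypothesis of Theorem \ref{th:main}. It therefore suffices to prove Theorem \ref{th:high}.

\emph{Step 1: parameters.} Set
\[
\delta=\frac{32\sqrt\epsilon}{\nu\kappa C_{fy}},\qquad \bar a=\frac{\Delta}{1920\,\nu C_{fy}\ell},\qquad J=\lfloor\log_2T\rfloor,\qquad n=\big\lceil50\ln(4MT^2/\eta)\big\rceil .
\]
If $c_m$ is small enough, \eqref{eq:cond} gives $\delta\le1$, $\delta\bar a\le1$ and $T\delta^{m/(m-1)}\le\bar a$. Thus $a_J\le\bar a$ and $\delta a_J\le1$, as Section \ref{sec:counter} requires. Also $T\le N\le2T$, and $d=2(J+1)n$ has the stated size. Draw the vectors $u_b$ independently and uniformly from the unit sphere.

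\emph{Step 2: the instances belong to the class.} By Lemma \ref{lem:smooth},
\[
\mu I\preceq\nabla^2_{yy}g\preceq3\mu I,\qquad\|\nabla^2g\|\le3\mu+L_g/2\le L_g,\qquad\|\nabla^{q+1}g\|\le\mu\ell^{1-q}\quad(2\le q\le m).
\]
Strong convexity implies the PL condition, so Assumptions \ref{a1}--\ref{a3} hold. Minimizing $g$ over $z$ leaves $\mu\|y'\|^2-\frac{L_g}2\langle x,y'\rangle$. With $\xi_x=\kappa x/(4\ell)$, we obtain
\begin{equation}\label{eq:ystar}
y^*(x)=\ell\,\Big(\xi_x,\ \nu\big(\bar F(\xi_x)-\bar F(0)\big)\Big),\qquad F(x)=\nu C_{fy}\ell\,\big(\bar F(\xi_x)-\bar F(0)\big).
\end{equation}
In particular $y^*(0)=0$. Lemma \ref{lem:steep} gives $F(0)-\inf F\le1920\,\nu C_{fy}\ell\,\bar a=\Delta$, which completes (i). It also gives
\begin{equation}\label{eq:big}
t_{\rt}(\xi_x)\le2\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\frac{\nu\kappa C_{fy}\delta}{16}=2\sqrt\epsilon .
\end{equation}

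\emph{Step 3: each round reveals at most one vector.} Let $\mathcal I_i$ be the instance \eqref{eq:inst} built from $\psi^{(i)}$. Formula \eqref{eq:ystar} holds for it with $\bar F^{(i)}$, since Lemma \ref{lem:smooth} needs only $\|u_b\|\le1$.

Consider a modified run of the algorithm, in which round $i$ is answered from $\mathcal I_i$. In this run, the queries of round $i$ depend only on the seed and on $u_{b_1},\ldots,u_{b_{i-1}}$. Call $y'/\ell$ and $\xi_x$ the \emph{test points} of a query $(x,y)$.

Let $\xi$ be a test point of round $i$, and let $l\ge i$. Then $u_{b_l}$ is independent of $\xi$. Since $\|\pi\|\le5$, Lemma \ref{lem:cap} gives $\Pr(t_{b_l}(\xi)\ge1)\le\exp(-n/50)$. There are at most $2MT$ test points and at most $2T$ nodes. So, with probability at least $1-4MT^2\exp(-n/50)\ge1-\eta$, every test point of every round $i\le T$ lies in $Z_i$.

On this event, Lemma \ref{lem:hide} and \eqref{eq:ystar} apply to each query $(x,y)$ of round $i$. They show that $\mathcal I_i$ and the true instance have the same $y^*(x)$, and agree in neighborhoods of $(x,y)$ and $(x,y^*(x))$. The strong oracle therefore gives the same answer for both. By induction on $i$, the true run equals the modified run for $T$ rounds.

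The root has index $N\ge T$, so every query in these rounds has $t_{\rt}(\xi_x)<1$. Now \eqref{eq:big} proves (ii).
\end{proof}

\subsection{Analysis of Algorithm \ref{alg}}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Near any $x$, the implicit function theorem gives a $C^1$ branch of critical points of the lower level through $y^*(x)$. By the PL condition these points are minimizers, so the branch equals $y^*$. Differentiating $\nabla_yg(x,y^*(x))=0$ gives $\|\nabla y^*\|\le\kappa$ and the formula for $\nabla F$.

Let $G,H$ be the blocks $\nabla^2_{xy}g,\nabla^2_{yy}g$ at a point $(x,y)$ where $H\succeq\frac\mu2I$. Let $\bar G,\bar H$ be the same blocks at $(\bar x,y^*(\bar x))$, and let $s$ be the distance between the two points. Then $\|GH^{-1}\|\le2\kappa$, and
\[
\|GH^{-1}-\bar G\bar H^{-1}\|\le\|(G-\bar G)H^{-1}\|+\|\bar GH^{-1}(\bar H-H)\bar H^{-1}\|\le2(1+\kappa)L_2s/\mu .
\]
Therefore
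\[
\|\breve\nabla f(x,y)-\nabla F(\bar x)\|\le(1+2\kappa)L_fs+2(1+\kappa)\frac{C_{fy}L_2}{\mu}s\le\frac{L_F}{2\kappa}s .
\]
Taking $y=y^*(x)$, so that $s\le2\kappa\|x-\bar x\|$, shows that $\nabla F$ is $L_F$-Lipschitz. Taking $\bar x=x$ gives the last claim, since Assumption \ref{a3} ensures $H\succeq\frac\mu2I$ when $s\le\mu/(2L_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $s_t=\|y_t-y^*(x_t)\|$. We show by induction that $s_t\le2\kappa\tau$. After the warm-up, Lemma \ref{lem:pl} bounds the lower-level gap by $\exp(-T_0/\kappa)\Delta_g\le2\mu\kappa^2\tau^2$, so $s_1\le2\kappa\tau$.

The hypothesis $\rho\sqrt\epsilon\le\kappa C_{fy}$ and \eqref{eq:LF} give $2\kappa\tau\le\mu/(2L_2)$. Thus $s_t\le2\kappa\tau$ implies $B_t\succeq\frac\mu2I$. Taylor's formula then gives
\[
\|y_{t+1}-y^*(x_t)\|\le\frac2\mu\cdot\frac{L_2}2s_t^2\le\frac{s_t}2,\qquad\text{so}\qquad s_{t+1}\le\frac{s_t}2+\kappa\tau\le2\kappa\tau .
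\]
By Lemma \ref{lem:reg}, $\|w_t-\nabla F(x_t)\|\le L_F\tau$ for all $t$.

The subproblem in line 5 is $(\rho/\gamma)$-strongly convex, so its solution is $(\gamma/\rho)$-Lipschitz in $w_t$. If the algorithm stops at step $t$, then
\[
\|\mathcal G_{A_t,\gamma}(x_t)\|\le\sqrt\epsilon/2+L_F\tau/\rho\le\sqrt\epsilon .
\]

Otherwise $\|\tilde x_t-x_t\|>\gamma\sqrt\epsilon/2\ge\tau$, so $x_{t+1}$ lies on the segment from $x_t$ to $\tilde x_t$. The optimality condition of line 5 gives
\[
\langle w_t,\tilde x_t-x_t\rangle+h(\tilde x_t)-h(x_t)\le-\frac\rho\gamma\|\tilde x_t-x_t\|^2 .
\]
By the convexity of $h$ and the smoothness of $F$,
\[
\Phi(x_{t+1})-\Phi(x_t)\le-\frac{\rho\tau}\gamma\|\tilde x_t-x_t\|+L_F\tau^2+\frac{L_F}2\tau^2\le-\frac{\rho\tau\sqrt\epsilon}2+\frac32L_F\tau^2=-\frac{\rho^2\epsilon}{24L_F}.
\]
By Assumption \ref{a4}, this can happen at most $24L_F\Delta/(\rho^2\epsilon)$ times. Each warm-up step and each iteration uses one query.
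\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bound is Theorem \ref{th:upper} with $A_t=I$, $\rho=1$ and $T_0=0$.

For the lower bound, take $m=2$, $M=1$, $\eta=\frac12$ and $\ell=C_{fy}/\max\{L_f,C_{fy}L_2/\mu\}$. Then $L_F/16\le\kappa^2C_{fy}/\ell\le L_F/8$. For small $c$, the conditions \eqref{eq:cond} therefore hold with an integer $T\ge2$ of order $L_F\Delta/\epsilon$.

If $L_f\le C_{fy}L_2/\mu$, then $\ell=\mu/L_2$, and Theorem \ref{th:main} gives the bound with a linear $f$.

Otherwise $\ell=C_{fy}/L_f$. In this case take $y\in\R^d$ and
\[
f(x,y)=\nu C_{fy}\ell\big(\bar F(y/\ell)-\bar F(0)\big),\qquad g(x,y)=\mu\|y\|^2-\frac{L_g}2\langle x,y\rangle .
\]
By \eqref{eq:trace} and Lemma \ref{lem:smooth}, $\|\nabla f\|\le C_{fy}$ and $\|\nabla^2f\|\le L_f$. We have $y^*(x)=\ell\xi_x$, and $F$ is again given by \eqref{eq:ystar}. With the parameters of Step 1 in the proof of Theorem \ref{th:high}, Assumptions \ref{a1}--\ref{a4} and \eqref{eq:big} hold. Step 3 of that proof applies with the test points $y/\ell$ and $\xi_x$, and gives the same bound.
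\end{proof}

\end{document}
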